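\documentclass[11pt,reqno]{amsart}
\numberwithin{equation}{section}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\mC}{\mathbb{C}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\mA}{\mathbb{A}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}

\begin{document}

\keywords{Riccati equations, nonsymmetric Banach algebras, systems over
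rings, static feedback, Oka principle, spatially invariant systems}
\subjclass{Primary 46J05; Secondary 93D15, 46K05, 32Q56}

\title[Riccati equations without symmetry]
{On Riccati equations in Banach algebras without symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A,B,C$ be matrices over a unital complex Banach algebra $R$ with an
involution $\cdot^\star$. For commutative semisimple $R$, Curtain and
Sasane proved that
$$
PBB^\star P-PA-A^\star P-C^\star C=0
$$
has a stabilizing solution over $R$ if the data are pointwise
stabilizable and detectable and satisfy three symmetry identities. We
replace the identities by one inequality, and we give a necessary and
sufficient pointwise condition. Both results hold for all commutative
$R$, and for noncommutative $R$ with a family of Hilbert space
representations that detects left invertibility. We then show that if
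$R$ is commutative and $(A,B)$ is pointwise controllable, no symmetry
assumption is needed once a static feedback and a rescaling of the
input are allowed. The key fact, proved with the Oka principle, is that
$A+BF$ can then be made similar over $R$ to $A-tI$ for every real $t$.
Applications to spatially invariant systems with exponential weights
are given.
\end{abstract}

\maketitle

\section{Introduction}

For complex matrices $A,B,C$ with $(A,B)$ stabilizable and $(A,C)$
detectable, the linear quadratic regulator is obtained from the
stabilizing solution of $PBB^*P-PA-A^*P-C^*C=0$. In a spatially
distributed system the entries of $A,B,C$ belong to a Banach algebra
that records the decay of the interactions, and one wants $P$ to belong
to the same algebra.

\begin{notation}
By $R$ we denote a unital complex Banach algebra with an involution
$\cdot^\star$. For a matrix $M=[m_{ij}]$ over $R$ we put
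$M^\star=[m_{ji}^\star]$, and for a homomorphism $\varphi$ on $R$ we
put $\wh M(\varphi)=[\varphi(m_{ij})]$. Hilbert space adjoints are
written $T^*$, and $\re T=(T+T^*)/2$. An element $M$ of a unital Banach
algebra is \emph{exponentially stable}, or just \emph{stable}, if
$\|e^{tM}\|$ decays exponentially as $t\to+\infty$. Equivalently, its
spectrum lies in the open left half-plane. A pair $(A,C)$ of bounded
operators is \emph{detectable} if $A+LC$ is stable for some bounded
$L$, and $(A,B)$ is \emph{stabilizable} if $(A^*,B^*)$ is detectable. A
pair of complex matrices $(A,B)$, with $A$ of size $n\times n$, is
\emph{controllable} if $[B,AB,\dots,A^{n-1}B]$ has rank $n$.

If $R$ is commutative, $M(R)$ is its set of characters. For
$\varphi\in M(R)$, the character
$\varphi^\star(x):=\overline{\varphi(x^\star)}$ satisfies
\begin{equation}\label{eq_star}
\wh M(\varphi^\star)=\big(\wh{M^\star}(\varphi)\big)^*.
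\end{equation}
Such an $R$ is \emph{symmetric} if $\varphi^\star=\varphi$ for all
$\varphi\in M(R)$.
\end{notation}

Given $A\in R^{n\times n}$, $B\in R^{n\times m}$ and
$C\in R^{p\times n}$, we study
\begin{equation}\label{riccati}
PBB^\star P-PA-A^\star P-C^\star C=0 .
\end{equation}
A solution $P\in R^{n\times n}$ is \emph{stabilizing} if
$A-BB^\star P$ is stable. For commutative semisimple $R$, Byrnes
\cite{Byr} claimed that \eqref{riccati} is solvable whenever
$(\wh A,\wh B)$ and $(\wh{A^\star},\wh{C^\star})$ are controllable at
every character. Curtain and Sasane disproved this claim and
established the following substitute \cite{CurSas}.

\begin{proposition}[Curtain and Sasane]\label{prop_CS}
Let $R$ be commutative and semisimple. Assume that at every
$\varphi\in M(R)$,
$$
\text{\rm(A1) } \wh{A^\star}=\wh A^{\,*},\qquad
\text{\rm(A2) } \wh{BB^\star}=\wh B\wh B^{*},\qquad
\text{\rm(A3) } \wh{C^\star C}=\wh C^{*}\wh C,
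$$
{\rm(A4)} $(\wh A,\wh B)$ is stabilizable, and {\rm(A5)}
$(\wh A,\wh C)$ is detectable. Then \eqref{riccati} has a stabilizing
solution $P$ with $\wh P(\varphi)\geq0$ for all $\varphi\in M(R)$.
\end{proposition}

Curtain \cite{Cur} subsequently treated noncommutative inverse-closed
$*$-algebras of Hilbert space operators, extending the work of Bunce
\cite{Bun} on $C^*$-algebras. Motee and Sun \cite{MotSun} treated
certain inverse-closed $q$-Banach algebras, and Sasane \cite{Sas} the
$H^\infty$ Riccati equation. In all these results the involution acts
on the data as the adjoint. This is a severe restriction. In a Wiener
algebra with exponential weight, for instance, (A1) forces $A$ to be
constant. Our aim is to remove this restriction. To include
noncommutative algebras we use the following notion.

\begin{definition}
Let $\Phi$ be a family of continuous unital homomorphisms
$\varphi:R\to\calL(\calH_\varphi)$, where the $\calH_\varphi$ are
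Hilbert spaces. The homomorphisms need not respect the involution. We
call $\Phi$ \emph{sufficient} if a rectangular matrix $M$ over $R$ has
a left inverse over $R$ whenever every $\wh M(\varphi)$,
$\varphi\in\Phi$, has a bounded left inverse.
\end{definition}

\begin{example}\label{ex_sufficient}
(a) If $R$ is commutative, then $M(R)$ is sufficient. Indeed, if every
$\wh M(\varphi)$ is injective, the maximal minors of $M$ generate the
unit ideal, and Cramer's rule gives a left inverse.

(b) If $R$ is a continuously embedded, unital, inverse-closed
$*$-subalgebra of $\calL(\calH)$, then the inclusion alone is
sufficient. If $M$ is bounded below, the operator $M^*M$ is positive
and invertible, and so are the pivots in its Gaussian elimination.
Hence $(M^*M)^{-1}M^*$ has entries in $R$.

An example that is neither commutative nor inverse-closed is given in
Section~\ref{sec_appl}. \hfill$\Diamond$
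\end{example}

Our main result is as follows.

\begin{theorem}\label{main_theorem}
Let $\Phi$ be a sufficient family for $R$, and let
$A\in R^{n\times n}$, $B\in R^{n\times m}$, $C\in R^{p\times n}$.

\smallskip
\noindent{\rm(I)} Equation \eqref{riccati} has a stabilizing solution
$P\in R^{n\times n}$ if and only if at each $\varphi\in\Phi$ there is a
bounded operator $\Pi$ such that
\begin{equation}\label{eq_local}
\begin{gathered}
\Pi\,\wh{BB^\star}\,\Pi-\Pi\wh A-\wh{A^\star}\,\Pi-\wh{C^\star C}=0,\\
\wh A-\wh{BB^\star}\,\Pi\ \text{ and }\
\wh{A^\star}-\Pi\,\wh{BB^\star}\ \text{ are stable}.
\end{gathered}
\end{equation}
In this case $P$ is unique, $P=P^\star$, and $\wh P(\varphi)=\Pi$.

\smallskip
\noindent{\rm(II)} Such a $P$ exists if at each $\varphi\in\Phi$:
\begin{itemize}
\item[(B1)] there is a $\theta>0$ such that for all
$x,y\in\calH_\varphi^n$,
\begin{multline*}
\re\Big(\langle\wh{C^\star C}x,x\rangle+\langle\wh{BB^\star}y,y\rangle
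+\langle(\wh{A^\star}-\wh A^{\,*})y,x\rangle\Big)\\
\geq\theta\big(\|\wh Cx\|^2+\|\wh{B^\star}y\|^2\big);
\end{multline*}
\item[(B2)] $(\wh{A^\star},\wh{B^\star})$ and $(\wh A,\wh C)$ are
detectable.
\end{itemize}
Then $\re\wh P(\varphi)\geq0$ for all $\varphi\in\Phi$, and
$\wh P(\varphi)\geq0$ wherever {\rm(A1)--(A3)} hold.

\smallskip
\noindent{\rm(III)} Suppose only that $R$ is commutative and that
$(\wh A(\varphi),\wh B(\varphi))$ is controllable for all
$\varphi\in M(R)$. Then for each $\omega\geq0$ there are
$F\in R^{m\times n}$, $\epsilon>0$ and $P=P^\star\in R^{n\times n}$
such that, with $\widetilde A=A+BF$ and $\widetilde B=\epsilon B$,
\begin{enumerate}
\item $P\widetilde B\widetilde B^\star P-P\widetilde A
-\widetilde A^\star P-C^\star C=0$,
\item $\widetilde A-\widetilde B\widetilde B^\star P+\omega I$ is
exponentially stable,
\item $\wh P(\varphi)\geq0$ for all $\varphi\in M(R)$ with
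$\varphi^\star=\varphi$.
\end{enumerate}
\end{theorem}

Part (II) contains Proposition~\ref{prop_CS}. Indeed, for $\Phi=M(R)$,
\eqref{eq_star} shows that (B2) holds everywhere exactly when (A4) and
(A5) do. Also, (A2) at $\varphi$ and at $\varphi^\star$ gives
$\|\wh{B^\star}y\|=\|\wh B^*y\|$, so (A1)--(A3) imply (B1) with
$\theta=1$. By Example~\ref{ex_sufficient}(b), parts (I) and (II) also
cover the setting of \cite{Bun,Cur}.

The equation in (III) is the Riccati equation of the original plant
$\dot x=Ax+Bu$ for the cost $\|Cx\|^2+\epsilon^{-2}\|u-Fx\|^2$. Thus
(A1)--(A3) can be dropped altogether for controllable plants if the
penalty on the input may be chosen. Some change of the equation is
unavoidable in every nonsymmetric commutative algebra
(Example~\ref{ex_one}). The substance of (III), and the main difficulty
of the paper, is the next theorem, which involves no involution.

\begin{theorem}\label{thm_shift}
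Let $R$ be any commutative unital complex Banach algebra. Let
$A\in R^{n\times n}$ and $B\in R^{n\times m}$ be such that
$(\wh A(\varphi),\wh B(\varphi))$ is controllable for all
$\varphi\in M(R)$. Then for every real $t$ there are
$F\in R^{m\times n}$ and $X\in GL_n(R)$ with
\begin{equation}\label{eq_shift}
X^{-1}(A+BF)X=A-tI .
\end{equation}
\end{theorem}

In particular, such a pair is stabilizable by static feedback over $R$.
For symmetric algebras, stabilizability follows from Riccati theory;
see \cite{CurSas}, and Green and Kamen \cite{GreKam} for discrete time.
Over a general commutative ring, poles can be assigned by dynamic
feedback \cite{EmrKha}, but static pole assignment can fail
\cite{BSSV,Tan}. We know of no earlier proof of static stabilizability
for pointwise controllable pairs over all commutative Banach algebras.
For constant matrices, the target $A-tI$ is familiar from backstepping
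\cite{Cor}.

Parts (I) and (II) are proved with the Riesz projection of the
Hamiltonian and an indefinite Lyapunov form, both classical tools
\cite{DalKre,LanRanTem}. For Theorem~\ref{thm_shift} we first construct
a continuous pointwise solution, as is done in \cite{Byr,CurSas}. The
implicit function theorem used there does not apply, since the
solutions of \eqref{eq_shift} are not isolated. We use the stratified
Oka principle instead, following the example of Ivarsson and
Kutzschebauch \cite{IvaKut} in matrix factorization. This gives no
bound on $F$, and we do not claim that real data yield a real $F$.

Section~\ref{sec_counter} contains two counterexamples,
Section~\ref{sec_proof} the proofs, and Section~\ref{sec_appl} the
applications.

\section{Counterexamples to stronger statements}\label{sec_counter}

The counterexample in \cite{CurSas} concerns one particular algebra. In
fact every nonsymmetric commutative algebra carries one.

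\begin{example}\label{ex_one}
Let $R$ be commutative and not symmetric. Then $\varphi(h)$ is nonreal
for some $h=h^\star$ and some $\varphi\in M(R)$. After a real affine
change of $h$ we have $\varphi(h)=i$. Take $n=2$, $A=0$, $B=I$ and
$$
C^\star=\begin{bmatrix}1&0&h&0&1\\0&1&0&h&h\end{bmatrix}.
$$
Both $(\wh A,\wh B)$ and $(\wh{A^\star},\wh{C^\star})$ are controllable
everywhere. Equation \eqref{riccati} reads $P^2=C^\star C$, so a
solution would satisfy
$$
\wh P(\varphi)^2=\begin{bmatrix}1&i\\i&-1\end{bmatrix}.
$$
A nonzero nilpotent $2\times2$ matrix has no square root. Hence
\eqref{riccati} has no solution at all. So (B1) cannot be omitted from
(II), and one cannot insist on $F=0$ in (III). \hfill$\Diamond$
\end{example}

Next, controllability in (III) cannot be weakened to (A4).

\begin{example}
Let $R$ be the disc algebra with $f^\star(z)=\overline{f(\bar z)}$, and
let $A=-1+3z$, $B=z^2$, $C=1$. Then (A4) and (A5) hold, since $B$
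vanishes only at $0$ and $A(0)=-1$. For any $F\in R$ we have
$-(A+BF)=1-3z+O(z^2)$. By Carath\'eodory's inequality, a function
$1+c_1z+\cdots$ with positive real part on the disc has $|c_1|\leq2$.
So $A+BF$ is never stable. \hfill$\Diamond$
\end{example}

\section{Proof of the main result}\label{sec_proof}

We first quote two results, which are used for
Theorem~\ref{thm_shift}. The \emph{feedback group} acts on pairs of
complex matrices by
$$
(A,B)\mapsto\big(T^{-1}(A+BF)T,\;T^{-1}BW\big),
$$
with $T$ and $W$ invertible. For integers $1\leq k_1\leq\dots\leq k_r$
with sum $n$, the \emph{Brunovsk\'y pair}
$(A_0,B_0)\in\mC^{n\times n}\times\mC^{n\times r}$ is the direct sum of
$r$ pairs, the $i$th of which consists of the upper triangular
nilpotent Jordan block of size $k_i$ and the last unit vector of
$\mC^{k_i}$.

\begin{proposition}[\cite{Bru}]\label{prop_bru}
The orbit of a controllable pair contains a pair $(A_0,[B_0,0])$ with
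$(A_0,B_0)$ a Brunovsk\'y pair. The orbit is determined by the ranks of
$[B,AB,\dots,A^{j-1}B]$, $1\leq j\leq n$.
\end{proposition}

Let $h:Z\to V$ be a holomorphic submersion of complex manifolds. A
(fibre-dominating) \emph{spray} for $h$ is a holomorphic map
$\sigma:Z\times\mC^q\to Z$ such that $\sigma(z,0)=z$,
$h(\sigma(z,\tau))=h(z)$, and the derivative of $\sigma(z,\cdot)$ at
$0$ maps onto $\ker dh_z$ for every $z$. The following stratified form
of Gromov's Oka principle \cite{Gro} is proved in \cite{For1}; see also
\cite[Theorem~6.2.2]{For2}.

\begin{proposition}\label{prop_oka}
Let $h:Z\to V$ be a holomorphic submersion onto a Stein manifold. Let
$V=V_0\supset V_1\supset\dots\supset V_l=\emptyset$ be closed analytic
subsets with each $V_j\setminus V_{j+1}$ nonsingular. Suppose that each
point of $V_j\setminus V_{j+1}$ has a neighbourhood $\Omega$ in
$V_j\setminus V_{j+1}$ such that $h:h^{-1}(\Omega)\to\Omega$ has a
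spray. Then every continuous section of $h$ is homotopic to a
holomorphic section.
\end{proposition}

We begin with the two parts in which the equation is left unchanged.

\begin{proof}[Proof of Theorem~\ref{main_theorem}{\rm(I)}]
Put $G=BB^\star$, $Q=C^\star C$ and
$H=\left[\begin{smallmatrix}A&-G\\-Q&-A^\star\end{smallmatrix}\right]$.
For any $P$,
$$
\begin{bmatrix}I&0\\-P&I\end{bmatrix}H
\begin{bmatrix}I&0\\P&I\end{bmatrix}
=\begin{bmatrix}A-GP&-G\\PGP-PA-A^\star P-Q&-(A^\star-PG)\end{bmatrix}.
$$
The same identity holds for operators at each $\varphi$. It shows that
$\Pi$ satisfies \eqref{eq_local} if and only if $\wh H(\varphi)$ has no
imaginary spectrum and its spectral subspace for the left half-plane is
the graph of $\Pi$. In particular $\Pi$ is unique. We also note that
\begin{equation}\label{eq_sylv}
M_1Y+YM_2=0\text{ with }M_1,M_2\text{ stable}
\quad\Longrightarrow\quad Y=0,
\end{equation}
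because $e^{tM_1}Ye^{tM_2}$ is constant and tends to $0$.

Let $P_1,P_2$ be stabilizing solutions of \eqref{riccati}. Then
$P_2^\star$ is a solution too, and subtraction gives
$$
(A-GP_2)^\star(P_1-P_2^\star)+(P_1-P_2^\star)(A-GP_1)=0 .
$$
The involution conjugates spectra, so \eqref{eq_sylv} yields
$P_1=P_2^\star$. Hence a stabilizing solution $P$ is self-adjoint and
unique. Also $A^\star-PG=(A-GP)^\star$ is stable, so $\wh P(\varphi)$
satisfies \eqref{eq_local}.

Conversely, suppose that \eqref{eq_local} is solvable at every
$\varphi$. A square matrix $M$ with all $\wh M(\varphi)$ invertible is
invertible over $R$: it has a left inverse, and by sufficiency that
left inverse has a left inverse. Therefore $H$ has no imaginary
spectrum. Let $E\in R^{2n\times2n}$ be its Riesz projection for the
left half-plane. Since $\varphi$ is continuous, $\wh E(\varphi)$ is the
corresponding projection of $\wh H(\varphi)$. With $N=[I,0]$ we have at
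each $\varphi$
$$
I=\begin{bmatrix}I\\ \Pi\end{bmatrix}\big(N-N(I-\wh E)\big)+(I-\wh E).
$$
Thus $\left[\begin{smallmatrix}N\\I-E\end{smallmatrix}\right]$ is left
invertible at each $\varphi$, and so $Y_1N+Y_2(I-E)=I$ for some
matrices $Y_1,Y_2$ over $R$. Put $Y=EY_1$. Then
$$
EY=Y,\qquad YNE=E .
$$
Applying the second identity at $\varphi$ to
$\left[\begin{smallmatrix}I\\ \Pi\end{smallmatrix}\right]$ gives
$\wh Y(\varphi)=\left[\begin{smallmatrix}I\\ \Pi\end{smallmatrix}\right]$.
Hence $NY$ is invertible. It is also idempotent, since $YNY=YNEY=Y$. So
$NY=I$, that is,
$Y=\left[\begin{smallmatrix}I\\P\end{smallmatrix}\right]$ with
$P\in R^{n\times n}$ and $\wh P(\varphi)=\Pi$. From $HY=EHY$ we get
$HY=YNHY$, and the second block row of this identity is
\eqref{riccati}. Finally, for $\re\lambda\geq0$ the matrix
$\lambda I-(A-GP)$ is invertible at each $\varphi$, and hence over $R$.
\end{proof}

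\begin{proof}[Proof of Theorem~\ref{main_theorem}{\rm(II)}]
Fix $\varphi$ and omit the hats. Thus $A^\star$ now means
$\wh{A^\star}(\varphi)$, which may differ from $A^*$. Put
$J=\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]$, and for
$z=(x,y)$ put $e(z)=\|Cx\|^2+\|B^\star y\|^2$. Condition (B1) says that
\begin{equation}\label{eq_diss}
\re\langle JHz,z\rangle\leq-\theta e(z).
\end{equation}
By (B2) and Lyapunov's theorem there are bounded $L_1,L_2$ and positive
invertible $U_1,U_2$ with
$$
\re\big(U_1(A+L_1C)\big)=\re\big(U_2(A^\star+L_2B^\star)\big)=-I .
$$
For $U=\diag(U_1,-U_2)$ and a suitable $c>0$ we obtain
\begin{align*}
\re\langle UHz,z\rangle
&=-\|z\|^2-\re\langle U_1(L_1Cx+BB^\star y),x\rangle\\
&\qquad+\re\langle U_2(C^\star Cx-L_2B^\star y),y\rangle
\;\leq\;-\tfrac12\|z\|^2+c\,e(z).
\end{align*}
With $\kappa=\theta/c$, the self-adjoint operator $\calJ=J+\kappa U$
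therefore satisfies $\re(\calJ H)\leq-\frac\kappa2I$. For
$E_0=\diag(I,0)$ we also have
\begin{equation}\label{eq_E0}
\re\big(\calJ(I-2E_0)\big)=-\kappa\diag(U_1,U_2).
\end{equation}
A bounded operator with uniformly negative real part is invertible.
Hence $\calJ$ is invertible by \eqref{eq_E0}, and so is
$\calJ(H-i\xi I)$ for each real $\xi$. Thus $H$ has no imaginary
spectrum. Let $E$ be its Riesz projection for the left half-plane.

The function $t\mapsto\langle\calJ e^{tH}z,e^{tH}z\rangle$ is
nonincreasing. It tends to $0$ as $t\to+\infty$ if $z\in\ran E$, and as
$t\to-\infty$ if $z\in\ker E$. So the form of $\calJ$ is nonnegative on
$\ran E$ and nonpositive on $\ker E$, which gives
$\re(\calJ(I-2E))\leq0$. Adding \eqref{eq_E0}, we see that $T=I-E-E_0$
is invertible. Since $TE=-E_0E=E_0T$, the operator $E_0$ maps $\ran E$
bijectively onto $\ran E_0$. Hence $\ran E$ is the graph of a bounded
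$\Pi$, and part (I) applies.

By \eqref{eq_diss}, the monotonicity argument also shows that the form
of $J$ is nonnegative on $\ran E$. This means that $\re\Pi\geq0$. If
(A1)--(A3) hold at $\varphi$, then $\Pi^*$ also satisfies
\eqref{eq_local}, and so $\Pi=\Pi^*\geq0$.
\end{proof}

Theorem~\ref{thm_shift} requires three lemmas on complex matrices. They
provide the submersion, the continuous section and the sprays for
Proposition~\ref{prop_oka}.

\begin{lemma}\label{lem_subm}
If $(A,B)$ is controllable, then $\mu(F,X)=X^{-1}(A+BF)X$ is a
submersion from $\mC^{m\times n}\times GL_n(\mC)$ to $\mC^{n\times n}$.
\end{lemma}

\begin{proof}
Put $A_F=A+BF$. Up to conjugation by $X$, the range of the derivative
consists of all matrices $BF'+A_FX'-X'A_F$. If $Y$ annihilates these
under the trace pairing, then $YB=0$ and $YA_F=A_FY$. Hence
$YA_F^jB=0$ for all $j$, and $Y=0$ by controllability.
\end{proof}

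The next lemma iterates the feedback of Bass \cite{Arm}, which comes
from the Hermitian Riccati equation with $C=0$.

\begin{lemma}\label{lem_cont}
For fixed real $t$, equation \eqref{eq_shift} has a solution $(F,X)$
that depends continuously on the controllable pair $(A,B)$.
\end{lemma}

\begin{proof}
The transformations $(A,B)\mapsto(X^{-1}(A+BF)X,X^{-1}B)$ form a group,
preserve controllability, and commute with adding a scalar to $A$.
Suppose that $\alpha$ is real and that $A+\alpha I$ or its negative is
stable. The solution $W$ of
$$
(A+\alpha I)W+W(A+\alpha I)^*=BB^*
$$
is then definite and continuous in $(A,B,\alpha)$, and
$$
W^{-1}(A-BB^*W^{-1})W=-A^*-2\alpha I .
$$
If $|\alpha|>\|A\|$, we can perform this step and then repeat it on the
resulting pair with $3\alpha$ in place of $\alpha$. This takes $(A,B)$
to a pair $(A-4\alpha I,B')$. Do so with $\alpha=\|A\|+|t|+1$. Then
apply the transformation constructed in the same way for $(A,B')$ and
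$\alpha'=t/4-\alpha$, noting that $|\alpha'|>\|A\|$. It takes
$A-4\alpha I$ to $A-4\alpha I-4\alpha'I=A-tI$.
\end{proof}

The third lemma is the central step. Its proof uses Fuhrmann's
polynomial model \cite{Fuh}. The deformation \eqref{eq_GZ} is modelled
on the Gelfand--Zeitlin flows of Kostant and Wallach \cite{KosWal}, and
the normal form in Step~3 corresponds to the slice of Mirkovi\'c and
Vybornov \cite{MirVyb}.

\begin{lemma}\label{lem_spray}
For a Brunovsk\'y pair $(A_0,B_0)$, the submersion $\mu$ of
Lemma~\ref{lem_subm} has a spray.
\end{lemma}

\begin{proof}
Arrows denote limits of rational functions as $s\to\infty$, and $\calO$
is the ring of entire functions of $s$. If $u$ is meromorphic on $\mC$
with finitely many poles, let $[u]_-$ be the sum of its principal parts
and let $[u]_+=u-[u]_-$. So $[u]_-$ is rational, $[u]_-\to0$, and
$[u]_+$ is entire. Suppose that $u$ is an entire function divided by a
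monic polynomial of fixed degree, both depending holomorphically on
parameters. Then $[u]_+$ is holomorphic in the parameters, being the
Cauchy integral of $u$ over a large circle. This justifies all the
assertions of holomorphic dependence below.

\smallskip
\noindent\emph{Step 1: the polynomial model.}
Let $\Delta=\diag(s^{k_1},\dots,s^{k_r})$ and
$$
\calP=\{v\in\mC[s]^r:\Delta^{-1}v\to0\},\qquad
\calS=\{D\in\mC[s]^{r\times r}:\Delta^{-1}D\to I\}.
$$
Then $\dim\calP=n$, and $\calS$ is an affine space of dimension $nr$.
For $D\in\calS$, the formula
$$
\pi_Dv=D[D^{-1}v]_-=v-D[D^{-1}v]_+
$$
defines a projection of $\calO^r$ onto $\calP$ with kernel $D\calO^r$.
For $v\in\calP$ put $S_Dv=\pi_D(sv)$ and $\ell v=\lim s\Delta^{-1}v$.
Then $S_Dv=sv-D\ell v$, so
$$
S_D=S_\Delta+(\Delta-D)\ell .
$$
In the monomial basis $S_\Delta=A_0^\top$ and $\ell=B_0^\top$, while
$\Delta-D$ runs through all linear maps from $\mC^r$ to $\calP$. After
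transposing, and putting $Y=(X^\top)^{-1}$, we may therefore replace
$\mu$ by the submersion
$$
\nu(D,Y)=Y^{-1}S_DY\qquad(D\in\calS,\ Y\in GL(\calP)).
$$
Its fibres have dimension $nr$.

\smallskip
\noindent\emph{Step 2: reduction to a spanning property.}
By a \emph{move} we mean a rule that assigns to each
$(D,\tau)\in\calS\times\mC$ a matrix
$$
D_\tau=g_\tau Dh_\tau\in\calS,\qquad g_\tau,h_\tau\in GL_r(\calO),
$$
where $g_\tau$ and $h_\tau$ are holomorphic in $(D,\tau,s)$ and
$g_0=I$. Necessarily $D_0=D$, because $D^{-1}D_0$ is entire and tends
to $I$. The \emph{velocity} of the move at $D$ is
$W=\partial_\tau g_\tau|_{\tau=0}$.

Multiplication by $g_\tau$ carries $D\calO^r$ onto $D_\tau\calO^r$ and
commutes with multiplication by $s$. Hence
$T_\tau=\pi_{D_\tau}g_\tau|_{\calP}$ is invertible and
$T_\tau S_D=S_{D_\tau}T_\tau$. The holomorphic map
\begin{equation}\label{eq_partial}
(D,Y,\tau)\mapsto(D_\tau,T_\tau Y)
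\end{equation}
thus preserves $\nu$, and it is the identity for $\tau=0$. Each
$\pi_{D_\tau}$ is the identity on $\calP$, so the derivative of
$T_\tau$ at $0$ is $\pi_DW|_{\calP}$. The unit vectors $e_1,\dots,e_r$
lie in $\calP$. Consequently
\begin{equation}\label{eq_tuple}
(\pi_DWe_1,\dots,\pi_DWe_r)\in\calP^r
\end{equation}
is a linear function of the tangent vector of \eqref{eq_partial} at
$\tau=0$. Since $\dim\calP^r=nr$, it suffices to find finitely many
moves whose tuples \eqref{eq_tuple} span $\calP^r$ at every $D$. The
composition of their maps \eqref{eq_partial}, with independent
parameters, is then a spray.

\smallskip
\noindent\emph{Step 3: a normal form.}
For $D\in\calS$ there is a lower unitriangular polynomial matrix
$\gamma$, holomorphic in $D$, such that
\begin{equation}\label{eq_normal}
\Delta^{-1}\gamma\Delta\to I,\qquad\gamma D\Delta^{-1}\to I .
\end{equation}
We construct it one row at a time. Suppose that the leading $a\times a$
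blocks satisfy $D_{11}\Delta_{11}^{-1}\to I$, as they do for $a=1$. Let
$d$ consist of the first $a$ entries of row $a+1$. Subtract from that
row the combination of the first $a$ rows with coefficients
$[dD_{11}^{-1}]_+$. Since $s^{-k_{a+1}}dD_{11}^{-1}\Delta_{11}\to0$,
the $j$th coefficient has degree less than $k_{a+1}-k_j$. So this
operation has the first property in \eqref{eq_normal}, and it preserves
$\calS$. It replaces $d$ by $d'=[dD_{11}^{-1}]_-D_{11}$, and
$d'\Delta_{11}^{-1}\to0$. The entries on and above the diagonal need no
correction, because the $k_i$ are nondecreasing. Induction on $a$ gives
\eqref{eq_normal}.

By transposition, if $M$ is polynomial and $M\Delta^{-1}\to I$, then
$M\gamma'\in\calS$ for an upper unitriangular polynomial matrix
$\gamma'$ that is holomorphic in $M$.

\smallskip
\noindent\emph{Step 4: a deformation.}
Let $M$ be an $r\times r$ polynomial matrix whose leading $a\times a$
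block $M_{11}$ has a monic determinant of degree $k_1+\dots+k_a$. Let
$f$ be a scalar polynomial. Put $\Lambda=\diag(e^{\tau f}I_a,I_{r-a})$
and
$$
\alpha=(e^{-\tau f}-1)M_{21}M_{11}^{-1},\qquad
\beta=(e^{\tau f}-1)M_{11}^{-1}M_{12}.
$$
Write
$\mathsf L(\alpha)=\left[\begin{smallmatrix}I&0\\ \alpha&I\end{smallmatrix}\right]$
and
$\mathsf U(\beta)=\left[\begin{smallmatrix}I&\beta\\0&I\end{smallmatrix}\right]$.
Block multiplication gives
$\Lambda M\Lambda^{-1}=\mathsf L(\alpha)M\mathsf U(\beta)$. We define
the \emph{deformation of $M$ at level $a$} by
\begin{equation}\label{eq_GZ}
M_\tau=\mathsf L([\alpha]_-)\,M\,\mathsf U([\beta]_-)
=\mathsf L(-[\alpha]_+)\,\Lambda M\Lambda^{-1}\,\mathsf U(-[\beta]_+).
\end{equation}
The first expression is rational and the second is entire, so $M_\tau$
is a polynomial matrix. Since the $k_i$ are nondecreasing,
$$
\Delta^{-1}\mathsf L([\alpha]_-)\Delta\to I,\qquad
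\Delta\mathsf U([\beta]_-)\Delta^{-1}\to I .
$$
Hence if $\Delta^{-1}M$ has a limit, then $\Delta^{-1}M_\tau$ has the
same limit, and likewise for $M\Delta^{-1}$ and $M_\tau\Delta^{-1}$.
The left factor $\mathsf L(-[\alpha]_+)\Lambda$ in \eqref{eq_GZ} equals
$I$ at $\tau=0$, and its derivative there is
$$
W_M=\begin{bmatrix}fI_a&0\\ [fM_{21}M_{11}^{-1}]_+&0\end{bmatrix}.
$$
The columns of $W_M$ after the $a$th vanish. Its $a$th column is
$[fu]_+$, where $u$ is the unique combination of the first $a$ columns
of $M$, with rational coefficients, whose first $a$ entries are
$0,\dots,0,1$.

\smallskip
\noindent\emph{Step 5: the moves.}
For each $a\in\{1,\dots,r\}$ we use the following moves.
\begin{itemize}
\item[(i)] For $b>a$ and $0\leq j<k_b-k_a$, put
$D_\tau=(I+\tau s^je_be_a^\top)D$.
\item[(ii)] For $b\geq a$ and $f=s^j$ with $0\leq j<k_a$, let
$c=I+e_be_a^\top$ if $b>a$, and $c=I$ if $b=a$. Deform $M=Dc$ at level
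$a$. Since $\Delta^{-1}M_\tau\to c$, the matrix $D_\tau=M_\tau c^{-1}$
lies in $\calS$. The velocity is $W_M$.
\item[(iii)] For $b<a$ and $f=s^j$ with $0\leq j<k_b$, let
$c=I+e_be_a^\top$ and take $\gamma$ from \eqref{eq_normal}. Deform
$M=c\gamma D$ at level $b$. Since $c^{-1}M_\tau\Delta^{-1}\to I$,
Step~3 gives $\gamma'$ with $c^{-1}M_\tau\gamma'\in\calS$. Put
$D_\tau=\gamma^{-1}c^{-1}M_\tau\gamma'$, which lies in $\calS$ by
\eqref{eq_normal}. The velocity is $\gamma^{-1}c^{-1}W_Mc\gamma$.
\end{itemize}
In (ii) and (iii) the determinant required in Step~4 is monic of the
right degree, because $c$ is unitriangular. In all three cases the
columns of the velocity after the $a$th vanish. In case (iii), this
holds for $W_Mc$, whose $a$th column is the $b$th column of $W_M$, and
right multiplication by the lower unitriangular matrix $\gamma$ changes
neither of these facts.

\smallskip
\noindent\emph{Step 6: spanning.}
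Fix $D$ and $a$, and let $\calW_a$ be the span of the $a$th columns of
the velocities just listed. We show that $\calW_a\supset\calP$. The
tuples \eqref{eq_tuple} then span $\calP^r$, as one sees by matching
columns in the order $r,r-1,\dots,1$. Let $\calP_b$ be the space of
vectors in $\calP$ whose first $b-1$ entries vanish.

For $b\geq a$, let $w^b$ be the $b$th column of $D$ minus the rational
combination of the first $a-1$ columns that makes its first $a-1$
entries zero. The coefficients of this combination tend to $0$, so
$\Delta^{-1}w^b\to e_b$. In case (ii) we have $u=w/w_a$, where $w=w^a$
if $b=a$, $w=w^a+w^b$ if $b>a$, and $w_a$ is the $a$th entry of $w$.
Thus $u_i=0$ for $i<a$ and $u_i=O(s^{k_i-k_a})$ for $i\geq a$. For
$j\geq1$ the polynomial $f=[s^{-j}w_a]_+$ has degree less than $k_a$,
and
$$
[s^{-j}w]_+=[fu]_++\big[\,[s^{-j}w_a]_-\,u\,\big]_+ .
$$
The first term lies in $\calW_a$ by (ii). The $i$th entry of the second
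has degree less than $k_i-k_a$, so the second term lies in $\calW_a$ by
(i). Taking differences, we get $[s^{-j}w^b]_+\in\calW_a$ for all
$b\geq a$ and $j\geq1$. For $1\leq j\leq k_b$, this vector is
$s^{k_b-j}e_b$ plus a combination of monomials $s^{k_i-j'}e_i$ with
$i\geq a$ and $j'>j$. Descending induction on $j$ gives
$\calP_a\subset\calW_a$.

Now let $b<a$ and consider case (iii). Since $M\Delta^{-1}\to c$ and
$c$ is upper triangular, $M_{21}M_{11}^{-1}\to0$. Hence
$c^{-1}u\to e_b$, and the first $b-1$ entries of $c^{-1}u$ vanish. It
follows that the vectors $c^{-1}[s^ju]_+$, $0\leq j<k_b$, lie in
$\calP_b$ and span $\calP_b/\calP_{b+1}$. The $a$th columns of the
velocities are the images of these vectors under $\gamma^{-1}$, which
preserves $\calP_b$ and induces the identity on
$\calP_b/\calP_{b+1}$. Taking $b=a-1,\dots,1$ in turn, we obtain
$\calP\subset\calW_a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_shift}]
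We first solve a universal problem for complex matrices. Let $V$ be the
set of triples $(\mathsf A,\mathsf B,\mathsf K)$ in
$\mC^N=\mC^{n\times n}\times\mC^{n\times m}\times\mC^{nm\times n}$ with
\begin{equation}\label{eq_V}
[\mathsf B,\mathsf A\mathsf B,\dots,\mathsf A^{n-1}\mathsf B]\,
\mathsf K-I=0 .
\end{equation}
On $V$ the pair $(\mathsf A,\mathsf B)$ is controllable, and the
derivative of the left side with respect to $\mathsf K$ is onto. So $V$
is a closed submanifold of $\mC^N$, and hence Stein. Put
$$
Z=\{(v,F,X)\in V\times\mC^{m\times n}\times GL_n(\mC):
X^{-1}(\mathsf A+\mathsf BF)X=\mathsf A-tI\},
$$
where $v=(\mathsf A,\mathsf B,\mathsf K)$. By Lemma~\ref{lem_subm}, $Z$
is a manifold and the projection $h:Z\to V$ is a submersion. By
Lemma~\ref{lem_cont}, $h$ has a continuous section, and in particular
it is onto.

Put $V_0=V$. Let $V_{j+1}$ consist of the singular points of $V_j$
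together with, on each irreducible component of $V_j$, the points where
one of the ranks in Proposition~\ref{prop_bru} is below its maximum on
that component. These are algebraic sets of decreasing dimension. On
each connected component of the manifold $V_j\setminus V_{j+1}$, the
pair $(\mathsf A,\mathsf B)$ stays in one orbit of the feedback group.
An orbit of an algebraic group is a locally closed submanifold, and the
orbit map is a submersion onto it. Therefore each point of
$V_j\setminus V_{j+1}$ has a neighbourhood $\Omega$ in that stratum on
which there are holomorphic $F_0,T,W$, with $T,W$ invertible, such that
$$
T^{-1}(\mathsf A+\mathsf BF_0)T=A_0,\qquad T^{-1}\mathsf BW=[B_0,0].
$$
Substitute $X=TX'$ and
$F=F_0+W\left[\begin{smallmatrix}F'\\F''\end{smallmatrix}\right]T^{-1}$.
Then $h^{-1}(\Omega)$ is given by
$$
X'^{-1}(A_0+B_0F')X'=\mathsf A-tI,
$$
with $F''$ free. The spray of Lemma~\ref{lem_spray} in $(F',X')$,
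together with translations of $F''$, is a spray over $\Omega$. By
Proposition~\ref{prop_oka}, $h$ has a holomorphic section
$v\mapsto(v,F(v),X(v))$.

It remains to pass to $R$. By Cartan's Theorem~B, the entries of $F$,
$X$ and $X^{-1}$ extend to entire functions on $\mC^N$. The entries of
the left side of \eqref{eq_V} have independent differentials along $V$.
So, again by Theorem~B, they generate the ideal of entire functions
vanishing on $V$. By Example~\ref{ex_sufficient}(a) and transposition,
$[B,AB,\dots,A^{n-1}B]$ has a right inverse $K$ over $R$. Substituting
the entries of $(A,B,K)$ into power series defines a unital
homomorphism from the entire functions on $\mC^N$ to $R$, and this
homomorphism annihilates the ideal of $V$. It carries the identities
$XX^{-1}=X^{-1}X=I$ and $X^{-1}(\mathsf A+\mathsf BF)X=\mathsf A-tI$ on
$V$ to the required identities over $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main_theorem}{\rm(III)}]
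Take $t$ larger than $\omega$ plus the spectral radius of $A$. By
Theorem~\ref{thm_shift} there is an $F_1$ such that $A_1=A+BF_1$ is
similar to $A-tI$. Then $A_1+\omega I$ is stable, and so are $A_1$ and
$A_1^\star$. The matrix
$$
P=\int_0^\infty e^{sA_1^\star}C^\star Ce^{sA_1}\,ds\in R^{n\times n}
$$
satisfies $PA_1+A_1^\star P+C^\star C=0$. So does $P^\star$, and hence
$P=P^\star$ by \eqref{eq_sylv}. The integral shows that (3) holds. Put
$F=F_1+\frac12\epsilon^2B^\star P$. Then
$$
P\widetilde A+\widetilde A^\star P=-C^\star C+\epsilon^2PBB^\star P,
$$
which is (1). Finally,
$\widetilde A-\widetilde B\widetilde B^\star P
=A_1-\frac12\epsilon^2BB^\star P$. The stable matrices form an open
set, so (2) holds for small $\epsilon$.
\end{proof}

Two characterizations follow.

\begin{corollary}\label{cor_char}
Let $R$ be commutative.
\begin{enumerate}
\item The claim of Byrnes holds for all data over $R$ if and only if
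$R$ is symmetric.
\item The pair $(\wh A,\wh B)$ is controllable at every character if
and only if for every $\omega\geq0$ there is an $F\in R^{m\times n}$
such that $A+BF+\omega I$ is stable.
\end{enumerate}
\end{corollary}

\begin{proof}
Statement (1) follows from Theorem~\ref{main_theorem}(II) and
Example~\ref{ex_one}. In (2), the feedback is provided by
Theorem~\ref{thm_shift}. Conversely, an uncontrollable eigenvalue at
some character lies in the spectrum of $A+BF$ for every $F$.
\end{proof}

\section{Application to spatially invariant systems}\label{sec_appl}

The Fourier transform turns a spatially invariant system on $\mZ^d$
into a system over an algebra of Laurent series \cite{BamPagDah}. The
applications in \cite{CurSas} concern subexponential weights, for which
this algebra is symmetric. For analytic or finite range data,
exponential decay of the optimal gain at some rate has been studied in
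\cite{CurRod,Shin}. Theorem~\ref{main_theorem} lets us work at a
prescribed exponential rate.

\begin{example}[Wiener algebras with exponential weight]
Let $\eta>0$, let $\calH$ be a Hilbert space, and write
$|k|=|k_1|+\dots+|k_d|$ for $k\in\mZ^d$. Let $W_\eta(\calH)$ be the
algebra of series $f=\sum_kf_kz^k$ with $f_k\in\calL(\calH)$ and
$$
\|f\|=\sum_ke^{\eta|k|}\|f_k\|<\infty,
\qquad\text{with the involution}\quad f^\star=\sum_kf_k^*z^{-k}.
$$
The evaluations at the points of
$\mA_\eta=\{z\in\mC^d:e^{-\eta}\leq|z_j|\leq e^\eta\text{ for all }j\}$
form a sufficient family. This is a theorem of Bochner--Phillips type
\cite{BocPhi}, and we recall the argument.

Put $R=W_\eta(\calH)$, and suppose that a matrix $M$ with $q$ columns
has no left inverse. Its rows then lie in a maximal left submodule of
$R^{1\times q}$, which is closed. The quotient is a simple Banach
module, and the images of the unit rows form a column $\xi\neq0$ with
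$M\xi=0$. By Schur's lemma each central element $z_j$ acts as a scalar
$\zeta_j$ belonging to its spectrum, so $\zeta\in\mA_\eta$. By
continuity each $f$ acts as the constant $f(\zeta)$. Thus
$M(\zeta)\xi=0$, and $M(\zeta)$ has no bounded left inverse.

In this algebra (A1) holds only for constant $A$, since $\wh{A^\star}$
is holomorphic and $\wh A^{\,*}$ is antiholomorphic. The algebra is not
inverse-closed in $\calL(\ell^2(\mZ^d,\calH))$ either, as the element
$z_1-e^\eta$ shows. \hfill$\Diamond$
\end{example}

\begin{corollary}
Let $B=C=I$, and let $A\in W_\eta(\calH)$ satisfy
$$
\beta:=\sum_k\|A_k\|\sinh(\eta|k|)<1 .
$$
Then \eqref{riccati} has a stabilizing solution in $W_\eta(\calH)$. The
condition $\beta<1$ cannot be replaced by $\beta\leq1$.
\end{corollary}

\begin{proof}
On $\mA_\eta$ we have
$\wh{A^\star}(z)-\wh A(z)^*=\sum_kA_k^*(z^{-k}-\bar z^k)$, which has
norm at most $2\beta$. So (B1) holds with $\theta=1-\beta$, and (B2) is
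clear. For the last assertion, take $\calH=\mC$, $d=1$ and
$A=(z+z^{-1})/(2\sinh\eta)$. Then $\beta=1$ and $A^\star=A$, and any
solution satisfies $(A-P)^2=A^2+1$. The right side vanishes at
$z=ie^\eta$, so $A-P$ is not stable.
\end{proof}

For controllable systems, stabilization needs no smallness condition.

\begin{corollary}
Let $A,B$ be matrices over $W_\eta(\mC)$ such that $(A(z),B(z))$ is
controllable for all $z\in\mA_\eta$. Then for every $\omega\geq0$ there
are a matrix $F$ of complex Laurent polynomials and a constant $c$ such
that
$$
\sum_ke^{\eta|k|}\big\|\big(e^{t(A+BF)}\big)_k\big\|\leq ce^{-\omega t}
\qquad(t\geq0).
$$
\end{corollary}

\begin{proof}
The characters of $W_\eta(\mC)$ are the evaluations on $\mA_\eta$, so
Corollary~\ref{cor_char}(2) applies. The Laurent polynomials are dense,
and the stable matrices form an open set.
\end{proof}

Thus a static feedback of finite range gives the spatial decay rate
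$\eta$ together with any prescribed temporal decay rate. The same
argument applies when the shifts act in time.

\begin{example}[Noncommensurate delays]
Let $A,B$ be polynomial matrices in $z_1,\dots,z_d$, where $z_j$ stands
for a delay of length $h_j\geq0$. Suppose that $(A(z),B(z))$ is
controllable on the closed unit polydisc. Apply
Corollary~\ref{cor_char}(2) in the polydisc algebra, where the
polynomials are dense. We obtain a complex polynomial matrix $F$ such
that $(A+BF)(z)$ is stable at every point of the closed polydisc. Hence
$$
\det\big(sI-(A+BF)(e^{-sh_1},\dots,e^{-sh_d})\big)\neq0
\qquad(\re s\geq0)
$$
for all $h_1,\dots,h_d\geq0$. So one feedback, with finitely many point
delays and no additional dynamics, stabilizes the system for all values
of the delays. \hfill$\Diamond$
\end{example}

\end{document}
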